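# Reaction times decide how much alternation weakens the adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In alternating play, a player with $n$ actions can guarantee $\Theta(\log n)$ regret against any opponent, provided that the two players take exactly the same time to react to each other. We determine what happens when they do not. For every given schedule of reaction times in a range $[\alpha,1]$, a scalar recursion gives the minimax regret up to a factor $\mathcal O(1/\alpha)$. The answer depends on products of reaction times, not on their averages. Suppose that the times $a$ of the player and $b$ of her opponent are random and announced in advance. For fixed $n$, the regret over $T$ rounds is $\Theta(\sqrt T)$ if $\mathrm E\log(a/b)>0$, and $\Theta(\sqrt{T/\log T})$ if $\mathrm E\log(a/b)=0$. If $\mathrm E\log(a/b)<0$ and $a>b$ is possible, it is $\Theta(T^{1/(2+\kappa)})$, where $\kappa>0$ solves $\mathrm E(a/b)^\kappa=1$. The same rates hold for exponential reaction times. When bounded random times are hidden from both players, the intermediate rates disappear.

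## 1 Introduction

In *alternating game-play*, Alice and Bob take turns revising their strategies, and each strategy stays in force until it is revised. Cevher et al. [6] discovered that this protocol lets Alice beat the classical $\sqrt T$ regret bound even when Bob is adversarial. After an improvement by Hait et al. [9], the optimal regret with $n$ actions was shown to be $\Theta(\log n)$ by Tao and Zheng [12] and, concurrently, by Zhang [14].

In all these works, each strategy of Bob is in force for one unit of time before Alice answers it, and for one unit afterwards. The proofs rely on a cancellation between these two periods. Taking turns, however, does not require the two periods to be equal. This suggests the following question.

**Q1:** *If the players alternate with unequal or irregular reaction times, what regret can Alice guarantee?*

### 1.1 Alternating OLO with Reaction Times

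A *schedule* consists of numbers $a_1,\dots,a_T>0$ and $b_1,\dots,b_{T-1}\ge0$, with the convention $b_0=b_T=0$. It defines the following variant of Online Linear Optimization (OLO) over the simplex $\Delta_n$.

---
**Algorithm 1** Alternating OLO with reaction times

1. **Input:** a schedule known to both sides, and $c^0=0$.
2. **for** $t=1,\dots,T$ **do**
   - The learner **selects** $x^t\in\Delta_n$.
   - The adversary sees $x^t$ and **selects** $c^t\in[-1,1]^n$.
   - The learner sees $c^t$ and **pays** $(\ell^t)^\top x^t$, where $\ell^t:=a_tc^t+b_{t-1}c^{t-1}$.
---

The *minimax regret* of the schedule is
$$\mathcal R(T):=\inf_{\text{algorithms}}\ \sup_{c^1,\dots,c^T}\left[\sum_{t=1}^T(\ell^t)^\top x^t-\min_{i\in[n]}\sum_{t=1}^T\ell^t_i\right].$$
Standard OLO is the case $(a_t,b_t)=(1,0)$. The alternating OLO of [6] is the case $(a_t,b_t)=(1,1)$.

### 1.2 Reaction Times and Alternating Game-Play

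Let $A\in[-1,1]^{n\times m}$ be Alice's cost matrix per unit of time. When Bob adopts his $t$-th mixed strategy $\sigma^t$, Alice needs time $a_t$ to replace $x^t$ by $x^{t+1}$. Bob then needs time $b_t$ to adopt $\sigma^{t+1}$. With $c^t=A\sigma^t$, Alice's ordinary regret in this game is exactly the bracket above. Our upper bounds therefore hold in every game, and our lower bounds hold in the game whose columns are the vectors of $\{\pm1\}^n$.

One might expect that Alice keeps her advantage as long as she is at least as fast as Bob on average.

**Q2:** *Does bounded regret survive when Alice is only faster on average?*

### 1.3 Our Contribution and Techniques

We answer **Q1** with a formula for $\mathcal R(T)$ that applies to each individual schedule and is tight in both $T$ and $n$ (Theorem 2.2). It contains the $\Theta(\log n)$ bound of [12, 14] and the classical $\Theta(\sqrt{T\log n})$ bound as special cases. It also gives a negative answer to **Q2**.

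- **Periodic schedules.** Regret is bounded if $\prod a_t\le\prod b_t$ over a period, and is $\Theta(\sqrt T)$ otherwise (Corollary 2.3). If $(a_t,b_t)$ alternates between $(1,2)$ and $(4,2)$, Alice is slower on average but has bounded regret. With $(3,1)$ and $(3,8)$, she is faster on average but has regret $\Theta(\sqrt T)$.
- **Random schedules.** For equally fast players, any fixed amount of independent jitter raises the regret from a constant to $\Theta(\sqrt{T/\log T})$. When Alice is faster, every exponent in $(0,1/2)$ can occur (Theorem 2.4).
- **Exponential reaction times.** If Alice is $\rho>1$ times faster, her regret is $\Theta(T^{1/(2+\kappa)})$, where $\pi\kappa/\sin(\pi\kappa)=\rho^\kappa$ (Theorem 2.5). For example, $\rho=\pi^2/4$ gives $T^{2/5}$. No fixed speed advantage brings the exponent down to $1/3$.
- **Hidden schedules.** If neither player knows the future reaction times, averages do decide. The regret is then either bounded or $\Theta(\sqrt T)$ (Theorem 2.6).

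The mechanism is as follows. To keep $\ell^t$ unpredictable, Bob must cancel the known term $b_{t-1}c^{t-1}$ in expectation. The cancellation leaves a new known term, multiplied by $b_t/a_t$. He can add fresh randomness when this residue has shrunk. He can also abandon the residue, at a price proportional to its size. Our recursion locates the stretches over which the residue shrinks by a factor $M$, after which abandoning it is cheap.

The same recursion drives the learner. We start from the potential of Tao and Zheng [12] and give its correction term a time-varying scale. The correction is quadratic near zero and linear at infinity. Its slope is therefore of order $M$ at scale $M$, where a quadratic would give $M^2$. This is what makes the two bounds meet.

### 1.4 Further Related Work

Regret under alternation was analyzed earlier for unconstrained gradient descent [3] and for mirror descent in self-play [13]. Knowing part of the next cost is a form of hint [4, 7]. In games with delayed feedback [8], the learner's observations arrive late. Here she always knows all earlier cost vectors, and the schedule changes their weights.

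Our random-schedule estimates concern a random walk between two reflecting barriers. The corresponding stationary loss rates for Lévy processes are known [1, 2], and we prove the finite-horizon estimates that we need. The role of $\mathrm E\log(a/b)$ and the equation for $\kappa$ are familiar from random walks in random environments [10, 11].

## 2 Preliminaries

Throughout, $2\le n\le2^T$ and $\log$ is the natural logarithm. We write $[z]_I$ for the projection of $z$ onto an interval $I$, $z_+:=\max(z,0)$, and $L^t:=\sum_{s\le t}\ell^s$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants.

**Definition 2.1.** For $M\ge1$, set $k_{T+1}:=1$ and
$$k_t:=\left[k_{t+1}\frac{b_t}{a_t}\right]_{[1,M]}\quad(t=T,\dots,1),\qquad Q(M):=\sum_{t=1}^T\left(a_t^2-k_{t+1}^2b_t^2\right)_+ .$$
Each $k_t$ is continuous and nondecreasing in $M$, so $Q$ is continuous and nonincreasing. The *critical scale* is
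$$M^\star:=\min\{M\ge1:\ Q(M)\le M^2\log n\}.$$

**Theorem 2.2.** *There is a universal constant $\varepsilon_1>0$ such that every schedule with $a_t\in[\alpha,1]$ and $b_t\in[0,1]$ satisfies*
$$\varepsilon_1\alpha\,M^\star\log n\ \le\ \mathcal R(T)\ \le\ 49\,M^\star\log n .$$

For example, constant times $a_t=1$ and $b_t=b\le1$ give $\mathcal R(T)\asymp\log n+\sqrt{(1-b)T\log n}$.

**Corollary 2.3.** *Fix $n$ and an infinite schedule with $a_t,b_t\in[\alpha,1]$, where $\alpha>0$. Then $\mathcal R(T)$ is bounded in $T$ if and only if*
$$\sup_{s\le t}\ \prod_{j=s}^t\frac{a_j}{b_j}<\infty .$$
*For a periodic schedule, this means $\prod a_j\le\prod b_j$ over one period, and otherwise $\mathcal R(T)\asymp\sqrt T$.*

In a *random schedule*, all reaction times are independent, with the $a_t$ distributed as $a$ and the $b_t$ as $b$. We assume that $a$ and $b$ are not both constant, and put $\mu:=\mathrm E\log(a/b)$. In the cases considered below, if $\mu<0$ and $\Pr(a>b)>0$, convexity gives a unique $\kappa>0$ with $\mathrm E(a/b)^\kappa=1$.

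**Theorem 2.4.** *Let $a,b\in[\alpha,1]$ with $\alpha>0$. Up to constants depending only on their laws,*
$$\mathrm E\,\mathcal R(T)\asymp\begin{cases}\sqrt{T\log n}&\text{if }\mu>0,\\[4pt] \sqrt{\dfrac{T\log n}{\log(T/\log n)}}&\text{if }\mu=0,\\[12pt] T^{\frac1{2+\kappa}}(\log n)^{\frac{1+\kappa}{2+\kappa}}&\text{if }\mu<0\text{ and }\Pr(a>b)>0,\\[4pt] \log n&\text{if }\Pr(a>b)=0.\end{cases}$$

**Theorem 2.5.** *Fix $n$, and let $a,b$ be exponential with means $1/\rho$ and $1$. Then $\mathrm E\,\mathcal R(T)$ is of order $\sqrt T$ for $\rho<1$, of order $\sqrt{T/\log T}$ for $\rho=1$, and of order $T^{1/(2+\kappa)}$ for $\rho>1$. Here $\kappa\in(0,1)$ solves $\pi\kappa/\sin(\pi\kappa)=\rho^\kappa$.*

A random schedule is *hidden* if both sides learn each reaction time only once it has elapsed. The order of events in round $t$ is then $x^t,\ b_{t-1},\ c^t,\ a_t$.

**Theorem 2.6.** *Consider a hidden random schedule with $a,b\in(0,1]$ of means $\bar a,\bar b$. If $\bar a<\bar b$, the minimax expected regret is at most $1+16\log n/(\bar b-\bar a)$. If $\bar a\ge\bar b$, it is $\Theta(\sqrt T)$ for fixed $n$.*

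## 3 The Upper Bound

**Definition 3.1.** Let $F(z):=z^2$ for $|z|\le2$, and $F(z):=12|z|-16\sqrt{2|z|}+12$ otherwise. For $M\ge1$, put $\eta:=1/(48M)$ and
$$\Phi(L,v):=\max_{\theta\in\mathbb R}\ \log\sum_{i=1}^n\exp\left(-\eta L_i-4\eta^2F(v_i-\theta)\right).$$

The function $F$ is even and twice continuously differentiable, with
$$|F'|\le12,\qquad F''(z)=2\min\{1,(2/|z|)^{3/2}\}.$$
It is strictly increasing on $[0,\infty)$. Hence the maximum is attained, and every maximizer lies in $[\min_iv_i,\max_iv_i]$.

---
**Algorithm 2** Hedge with a rescaled correction

1. **Input:** $M\ge1$ and multipliers $k_1,\dots,k_{T+1}\in[1,M]$.
2. **for** $t=1,\dots,T$ **do**
   - Set $v:=k_tb_{t-1}c^{t-1}$, and let $\theta$ attain the maximum in $\Phi(L^{t-1},v)$.
   - Compute $p\in\Delta_n$ with $p_i\propto\exp\left(-\eta L_i^{t-1}-4\eta^2F(v_i-\theta)\right)$.
   - **Select** $x_i^t:=p_i\left(1-4\eta k_tF'(v_i-\theta)\right)$.
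---

For unit reaction times and $M=1$, this is the alternation-aware Hedge of [12] up to constants. The next lemma extends their one-round inequality to large multipliers. The parameter $K$ is needed only for exponential reaction times.

**Lemma 3.2.** *Let $K\ge1$, $K^3\le k\le M$, $L\in\mathbb R^n$ and $u,w\in[-K,K]^n$. Let $x$ be computed as in Algorithm 2 from $L$, the multiplier $k$, and $v=ku$. Then $x\in\Delta_n$ and*
$$\Phi(L+u+w,\,kw)\le\Phi(L,\,ku)-\eta\,(u+w)^\top x .$$

*Proof.* Put $\psi(z):=4\eta^2F(kz)$. Then $|\psi'|\le48\eta^2k\le\eta$, and for $|z|\le2K$,
$$\psi''(z)\ge8\eta^2\min\{k^2,\ k^{1/2}K^{-3/2}\}\ge8\eta^2 .$$
Write the maximizers in $\Phi(L,ku)$ and $\Phi(L+u+w,kw)$ as $k\tau$ and $k\tau'$, so that $|\tau|,|\tau'|\le K$. Define
$$\hat u_i:=u_i-\tau,\qquad\hat w_i:=w_i-\tau',\qquad d_i:=\hat u_i+\hat w_i,\qquad\beta_i:=\eta-\psi'(\hat u_i)\in[0,2\eta].$$
Optimality of $\tau$ gives $\sum_ip_i\psi'(\hat u_i)=0$. Since $x_i=p_i\beta_i/\eta$, we get $x\in\Delta_n$.

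Evenness and strong convexity on $[-2K,2K]$ give
$$\psi(\hat w_i)=\psi(\hat u_i-d_i)\ge\psi(\hat u_i)-\psi'(\hat u_i)d_i+\beta_i^2d_i^2 .$$
Moreover $|\beta_id_i|\le8\eta K\le1/6$. Using $e^{z-z^2}\le1+z$ for $z\ge-1/2$, as in [5],
$$\begin{aligned}\Phi(L+u+w,kw)-\Phi(L,ku)&=-\eta(\tau+\tau')+\log\sum_ip_i\,e^{-\eta d_i-\psi(\hat w_i)+\psi(\hat u_i)}\\&\le-\eta(\tau+\tau')+\log\sum_ip_i\,e^{-\beta_id_i-\beta_i^2d_i^2}\\&\le-\eta(\tau+\tau')-\sum_ip_i\beta_id_i\ =\ -\eta(u+w)^\top x.\qquad\square\end{aligned}$$

**Lemma 3.3.** *Let $K_t:=\max\{1,a_t,b_{t-1}\}$. For any multipliers with $K_t^3\le k_t\le M$ for all $t\le T$, the regret of Algorithm 2 is at most*
$$48M\log n+\frac1{12M}\sum_{t=1}^T\big(F(2k_ta_t)-F(2k_{t+1}b_t)\big)_+ .$$

*Proof.* Lemma 3.2 with $u=b_{t-1}c^{t-1}$ and $w=a_tc^t$ gives
$$\Phi(L^t,k_ta_tc^t)\le\Phi(L^{t-1},k_tb_{t-1}c^{t-1})-\eta(\ell^t)^\top x^t.\tag{1}$$
For $s\ge0$, the maximum in $\Phi(L^t,sc^t)$ can be restricted to $\theta=s\tau$ with $|\tau|\le1$. For $s,s'\ge0$ and $|z|\le2$, we have
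$$F(sz)-F(s'z)\le(F(2s)-F(2s'))_+ .$$
Indeed, the left side is nonpositive if $s\le s'$, and is nondecreasing in $|z|$ if $s>s'$. Therefore
$$\Phi(L^t,k_{t+1}b_tc^t)\le\Phi(L^t,k_ta_tc^t)+4\eta^2\big(F(2k_ta_t)-F(2k_{t+1}b_t)\big)_+ .\tag{2}$$
Sum (1) and (2) over $t$, use $\Phi(0,0)=\log n$ and $\Phi(L^T,0)\ge-\eta\min_iL_i^T$, and divide by $\eta$. $\square$

*Proof of the upper bound in Theorem 2.2.* Here $K_t=1$, and we use the multipliers of Definition 2.1. If $k_{t+1}b_t\ge a_t$, then $k_ta_t\le k_{t+1}b_t$, so the $t$-th term of Lemma 3.3 vanishes. Otherwise $k_t=1$, and the term equals $4(a_t^2-k_{t+1}^2b_t^2)$. Hence, for every $M\ge1$,
$$\mathcal R(T)\le48M\log n+\frac{Q(M)}{3M}.\tag{3}$$
Take $M=M^\star$. $\square$

## 4 The Lower Bound

As observed in [6], independent random signs fail against an alternating learner, who can exploit the previous sign. We correlate consecutive signs to remove this opportunity. We need a standard type of estimate, proved in Appendix A.

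**Lemma 4.1.** *Let $X$ be a sum of martingale differences bounded by $B>0$ in absolute value. Suppose that their conditional variances are deterministic and sum to $\Sigma\ge B^2\log n$. For independent copies $X_1,\dots,X_n$,*
$$\mathrm E\max_iX_i\ge\varepsilon_0\sqrt{\Sigma\log n},$$
*where $\varepsilon_0\in(0,1]$ is universal.*

**Lemma 4.2.** *For any schedule and any amplitudes $y_t\in[0,a_t]$, define residues $z_1:=0$ and $z_{t+1}:=y_tb_t/a_t$. Let*
$$\Sigma:=\sum_{t=1}^T(y_t^2-z_t^2)_+,\qquad D:=\sum_{t=1}^T(z_t-y_t)_+ .$$
*If $\Sigma\ge4(\max_ty_t)^2\log n>0$, then $\mathcal R(T)\ge\varepsilon_0\sqrt{\Sigma\log n}-2D$.*

*Proof.* Independently for each $i$, generate signs $s_i^t\in\{\pm1\}$, starting from $s_i^0=1$. If $y_t>z_t$, draw $s_i^t$ with conditional mean $-(z_t/y_t)s_i^{t-1}$. Otherwise set $s_i^t=-s_i^{t-1}$. The adversary plays $c_i^t=s_i^ty_t/a_t$, so that
$$\ell_i^t=y_ts_i^t+z_ts_i^{t-1}.$$

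In rounds with $y_t>z_t$, this cost has conditional mean zero, conditional variance $y_t^2-z_t^2$, and absolute value at most $2y_t$. Over these rounds the learner's expected cost is zero. By Lemma 4.1, the expected cost of the best action over them is at most $-\varepsilon_0\sqrt{\Sigma\log n}$. In every other round $|\ell_i^t|=z_t-y_t$, so those rounds change the regret by at most $2D$ in total. $\square$

### 4.1 Proof of Theorem 2.2

It remains to prove the lower bound. Put $M:=M^\star$ and $\varepsilon:=\varepsilon_0/8$.

**Case $M<2/\varepsilon$.** We use the halving construction of [14]. Start with a set $S_0$ of $2^{\lfloor\log_2n\rfloor}$ actions. For $t\le\lfloor\log_2n\rfloor$, let $S_t$ be a uniformly random half of $S_{t-1}$, and let $c^t$ equal $-1$ on $S_t$ and $+1$ elsewhere. Later cost vectors are zero.

The last surviving action minimizes every $c^t$, so the terms weighted by $b_t$ contribute nonnegative regret against it. In each halving round, $x^t$ puts expected mass at most $1/2$ on $S_t$, so the term weighted by $a_t$ contributes at least $\alpha$ in expectation. Thus
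$$\mathcal R(T)\ge\tfrac\alpha2\log n\ge\tfrac{\varepsilon}4\alpha M\log n .$$

**Case $M\ge2/\varepsilon$.** By continuity, $Q(M)=M^2\log n$. Put $r_t:=b_t/a_t$. Call round $t$ *open* if $k_{t+1}r_t<1$, and *capped* if $k_{t+1}r_t>M$. Only open rounds contribute to $Q(M)$. Set the target
$$\Sigma^*:=\varepsilon^2\alpha^2M^2\log n\ \ge\ 4\alpha^2\log n ,$$
and choose the amplitudes in increasing order of $t$:

- In an open round with $\sum_{s<t}(y_s^2-z_s^2)_+<\Sigma^*$, set $y_t=\alpha$. We call this an *injection*.
- In a capped round, set $y_t=0$.
- In every other round, set $y_t=z_t$.

*Feasibility.* After an injection at $t$, we have $k_{t+1}z_{t+1}=\alpha k_{t+1}r_t<\alpha$. After any other round, $k_{t+1}z_{t+1}\le k_tz_t$, because $k_{t+1}r_t\le k_t$ unless $t$ is capped. Hence $z_t\le\alpha/k_t$ and $y_t\le\alpha\le a_t$ for all $t$.

*Variance.* Only injections contribute to $\Sigma$, each at most $\alpha^2$. The first contributes exactly $\alpha^2$. If $s<t$ are consecutive injections, the monotonicity just shown gives $z_t\le\alpha k_{s+1}r_s$. Round $t$ then contributes at least
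$$\alpha^2(1-k_{s+1}^2r_s^2)\ge\alpha^2(a_s^2-k_{s+1}^2b_s^2).$$
If the target were never reached, every open round would be an injection. Since the term of $Q(M)$ at the last open round is at most $1$, we would get $\Sigma\ge\alpha^2Q(M)\ge\Sigma^*$, a contradiction. Hence $\Sigma^*\le\Sigma\le\Sigma^*+\alpha^2\le2\Sigma^*$.

*Abandoned residues.* Only capped rounds with $z_t>0$ contribute to $D$. Each contributes at most $\alpha/M$, since $k_t=M$. Between such a round and the preceding capped round (or the start of play), there is an injection with zero residue, which contributes $\alpha^2$ to $\Sigma$. Hence $D\le\Sigma/(\alpha M)$.

Lemma 4.2 now gives
$$\mathcal R(T)\ge\varepsilon_0\sqrt{\Sigma^*\log n}-\frac{4\Sigma^*}{\alpha M}=4\varepsilon^2\alpha M\log n.\qquad\square$$

## 5 The Periodic and Random cases

Let $h:=\log M$. Given steps $\delta_1,\dots,\delta_{T-1}$, define a reflected walk by $W_0:=0$ and
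$$W_j:=[W_{j-1}-\delta_j]_{[0,h]}=W_{j-1}-\delta_j+o_j-o_j',\tag{4}$$
where $o_j:=(\delta_j-W_{j-1})_+$ and $o_j':=(W_{j-1}-\delta_j-h)_+$ are the overshoots. Put $U:=\sum_jo_j$ and $U':=\sum_jo_j'$.

With $\delta_j=\log(a_{T-j}/b_{T-j})$, we have $W_j=\log k_{T-j}$. The term of $Q(M)$ at $t=T-j$ is then $a_t^2(1-e^{-2o_j})$. If the reaction times lie in $[\alpha,1]$, then $o_j\le\log(1/\alpha)$, and so
$$2\alpha^4U\le Q(M)\le1+2U.\tag{5}$$

*Proof of Corollary 2.3.* Suppose that all the products are at most some $M>1$, so that every sum of consecutive steps is at most $h$. After a visit to $h$, the walk can never overshoot $0$. Hence $o'$ vanishes up to the last index $j$ with $o_j>0$, if there is one, and (4) gives $U=\delta_1+\dots+\delta_j\le h$. By (3) and (5), the regret is bounded.

Conversely, if some consecutive steps sum to $S$, then (4) gives $U\ge S-h$. Unbounded products therefore force $Q(M)\to\infty$ for each fixed $M$, and so $M^\star\to\infty$ as $T\to\infty$.

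For a periodic schedule with $\prod a_j>\prod b_j$, (4) gives $U\ge\sum_j\delta_j\gtrsim T$ for large $T$. Thus $Q(M)\asymp T$ uniformly in $M$, and $M^\star\asymp\sqrt T$. $\square$

For a random schedule with $\Pr(a>b)>0$, define
$$\Lambda(M):=\begin{cases}T&\text{if }\mu>0,\\ T/\log M&\text{if }\mu=0,\\ TM^{-\kappa}&\text{if }\mu<0.\end{cases}$$
The following estimate is proved in Appendix B.

**Lemma 5.1.** *Let the steps be independent copies of $\log(a/b)$, with $a,b$ as in Theorem 2.4 or 2.5 and $\Pr(a>b)>0$. If $T$ is large enough, $2\le M\le T$ and $\Lambda(M)\ge1$, then*
$$\mathrm EU\asymp\Lambda(M),\qquad\mathrm EU^2\lesssim\Lambda(M)^2,$$
*with constants depending only on the laws. In the exponential case, the same bounds hold for $H:=\#\{j:o_j>0\}$.*

### 5.1 Proof of Theorem 2.4

If $a\le b$ almost surely, only round $T$ contributes to $Q$, so $M^\star\asymp1$. Otherwise put $N:=T/\log n\ge1/\log2$, and let $M_0$ be $\sqrt N$, $\sqrt{N/\log N}$ or $N^{1/(2+\kappa)}$ in the three respective cases. We must show that $\mathrm E\,\mathcal R(T)\asymp M_0\log n$.

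Since $1\le M^\star\le\sqrt N$, Theorem 2.2 settles the case of bounded $N$. For large $N$, Lemma 5.1 applies at $M_0$, and $\Lambda(M_0)\asymp M_0^2\log n$. The upper bound follows by taking expectations in (3) and (5).

For the lower bound, Lemma 5.1, the Paley–Zygmund inequality and (5) show that $Q(M_0)\gtrsim M_0^2\log n$ with probability bounded away from zero. On this event, either $M^\star\ge M_0$, or
$$(M^\star)^2\log n\ge Q(M^\star)\ge Q(M_0)\gtrsim M_0^2\log n .$$
In both cases $M^\star\gtrsim M_0$, and Theorem 2.2 finishes the proof. $\square$

Theorems 2.5 and 2.6 are proved in Appendix C.

## 6 Conclusion

The benefit of alternation is measured by the overflow of a reflected walk whose steps are the log-ratios of the reaction times. Equal reaction times sit exactly on the boundary of bounded regret, which is why arbitrarily small jitter removes almost all of the benefit. It would be interesting to know whether the same critical scale gives the dimension-free regret on the Euclidean ball.

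**Limitations:** Theorem 2.2 leaves a factor $\mathcal O(1/\alpha)$, so it need not be sharp for arbitrary schedules whose times span many scales. The schedule is also independent of the play. We do not treat players who choose when to move.

## A Omitted Proof of Section 4

*Proof of Lemma 4.1.* We have $1+z+z^2/3\le e^z\le1+z+z^2$ for $|z|\le1$, and $1+z/3\ge e^{z/4}$ for $z\in[0,1]$. Conditioning successively gives, for $|\lambda|B\le1$,
$$e^{\lambda^2\Sigma/4}\le\mathrm Ee^{\lambda X}\le e^{\lambda^2\Sigma}.$$
Take $\lambda:=\frac12\sqrt{\log n/\Sigma}$ and $Z:=e^{\lambda X}$. Since $2\lambda B\le1$, we get $\mathrm EZ\ge n^{1/16}$ and $\mathrm EZ^2\le n$. By the Paley–Zygmund inequality,
$$\Pr\left(X\ge\tfrac1{16}\sqrt{\Sigma\log n}\right)\ge\Pr\left(Z\ge n^{-1/32}\,\mathrm EZ\right)\ge\frac{(1-2^{-1/32})^2}{n}.$$
So at least one of $X_2,\dots,X_n$ reaches this level with probability bounded below by a universal constant. Finally, Jensen's inequality in $X_1$ gives $\mathrm E\max_iX_i\ge\mathrm E\max\{0,X_2,\dots,X_n\}$. $\square$

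## B Omitted Proof of Section 5

*Proof of Lemma 5.1.* Write $\Lambda=\Lambda(M)$. Conditionally on the past, each overshoot $o\in\{o_j,o_j'\}$ satisfies
$$\mathrm Eo^2\lesssim\mathrm Eo,\qquad\text{and, if }\mu<0,\qquad\mathrm E(e^{\kappa o}-1)\asymp\mathrm Eo\asymp\mathrm E(1-e^{-\kappa o}).\tag{6}$$
For bounded times, this holds because $o\le\log(1/\alpha)$. For exponential times, $\Pr(\delta_j>x)=1/(1+\rho e^x)$. Hence $\Pr(o>x\mid o>0)\asymp e^{-x}$ for $x\ge0$, uniformly in the past. Also $\mu=-\log\rho$, and for $0<s<1$,
$$\mathrm E(a/b)^s=\rho^{-s}\,\Gamma(1+s)\Gamma(1-s)=\rho^{-s}\frac{\pi s}{\sin\pi s}.$$
This diverges as $s\to1$. So for $\rho>1$, the exponent $\kappa$ lies in $(0,1)$ and solves the equation of Theorem 2.5. This proves (6). It also shows that, conditionally on the past, $\mathrm Eo_j\asymp\Pr(o_j>0)$ in the exponential case.

We now show that $\mathrm EU\lesssim\Lambda$ from every starting point $W_0\in[0,h]$, and that $\mathrm EU\gtrsim\Lambda$ from $W_0=0$. Summing (4) gives
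$$U-U'=W_{T-1}-W_0+\sum_j\delta_j.\tag{7}$$

**Case $\mu>0$.** We always have $U\le\sum_j|\delta_j|$. If $W_0=0$, then (7) gives $U\ge\sum_j\delta_j$.

**Case $\mu=0$.** We have the identity
$$(h-W_j)^2=(h-W_{j-1}+\delta_j)^2-2ho_j-o_j^2-(o_j')^2 .$$
Summing and taking expectations,
$$\mathrm E\sum_j\left(2ho_j+o_j^2+(o_j')^2\right)=(T-1)\operatorname{Var}\delta_1+(h-W_0)^2-\mathrm E(h-W_{T-1})^2 .$$
Since $h^2\le T$, we get $\mathrm EU\lesssim T/h$. If $W_0=0$, the right side is $\gtrsim T$, and (7) gives $\mathrm EU'\le\mathrm EU$. By (6), the left side is then $\lesssim h\,\mathrm EU$.

**Case $\mu<0$.** We have the identity
$$e^{-\kappa W_j}=e^{-\kappa W_{j-1}}e^{\kappa\delta_j}-(e^{\kappa o_j}-1)+M^{-\kappa}(1-e^{-\kappa o_j'}).$$
Since $\mathrm Ee^{\kappa\delta_j}=1$,
$$\mathrm E\sum_j(e^{\kappa o_j}-1)=e^{-\kappa W_0}-\mathrm Ee^{-\kappa W_{T-1}}+M^{-\kappa}\,\mathrm E\sum_j(1-e^{-\kappa o_j'}).$$
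Thus $\kappa\,\mathrm EU\le1+TM^{-\kappa}\le2\Lambda$. If $W_0=0$, then (6) gives $\mathrm EU\gtrsim M^{-\kappa}\mathrm EU'$, and (7) gives $\mathrm EU'\ge|\mu|(T-1)-h\gtrsim T$.

**Second moment.** The upper bound holds from every starting point, so the Markov property and (6) give
$$\mathrm EU^2=\sum_j\mathrm Eo_j^2+2\sum_j\mathrm E\Big[o_j\sum_{i>j}o_i\Big]\lesssim(1+\Lambda)\,\mathrm EU\lesssim\Lambda^2 .$$
In the exponential case, $\mathrm EH\asymp\mathrm EU$ from every starting point, so the same computation applies to $H$. $\square$

## C Omitted Proofs of Section 2

### C.1 Proof of Theorem 2.5

We may assume that $T$ is large.

**Upper bound.** Let $M$ equal the claimed rate, so that $\Lambda(M)\asymp M^2$. Let $k_t$ be as in Definition 2.1, and $K_t$ as in Lemma 3.3. The event $\max_tK_t^3>M$ has probability smaller than any power of $1/T$. Regret never exceeds $2\sum_t(a_t+b_t)$, so by Cauchy–Schwarz this event contributes $o(1)$ to the expectation.

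Outside this event, run Algorithm 2 with the multipliers
$$\tilde k_{T+1}:=1,\qquad\tilde k_t:=\left[\tilde k_{t+1}b_t/a_t\right]_{[K_t^3,M]} .$$
By backward induction, $\tilde k_t\ge k_t$. The $t$-th term in Lemma 3.3 vanishes unless $\tilde k_{t+1}b_t<\tilde k_ta_t$. In that case $\tilde k_t=K_t^3$, so $k_{t+1}b_t<K_t^4$ and the term is at most $24K_t^4$.

For $t<T$, the variables $b_t$, $K_t$ and $k_{t+1}$ are independent, and $b_t$ has density at most $1$. The expected term is therefore at most $24\,\mathrm E[K_t^8]\,\mathrm E[1/k_{t+1}]$. On the other hand,
$$\mathrm E[o_{T-t}\mid k_{t+1}]=\log\Big(1+\frac1{\rho k_{t+1}}\Big)\ge\frac1{(1+\rho)k_{t+1}} .$$
The sum of all $T$ terms thus has expectation $\lesssim1+\mathrm EU\lesssim M^2$, by Lemma 5.1. Lemma 3.3 gives $\mathrm E\,\mathcal R(T)\lesssim M$.

**Lower bound.** For a new value of $M$, chosen below, write $\Lambda=\Lambda(M)$ and set
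$$\gamma_T:=1,\qquad\gamma_{t-1}:=\left[\gamma_ta_t/b_{t-1}\right]_{[1/M,1]}\quad(t=T,\dots,2).$$
Then $-\log\gamma_{T-j}$ is a walk (4) with independent steps distributed as $\log(a/b)$. Its count $H$ is the number of $t\ge2$ with $\gamma_ta_t>b_{t-1}$.

Call $t\ge2$ a *cut* if $\gamma_ta_t/b_{t-1}<1/M$. Partition the rounds into blocks by starting a new block at every cut. A block is *active* if it contains a round with $\gamma_t=1$. We apply Lemma 4.2 with $y_t:=a_t\gamma_t$ in active blocks and $y_t:=0$ elsewhere.

Within a block, $z_t\le y_t$ in every round after the first. So $D$ receives contributions only from cuts $t$ that follow an active block, and each is at most $b_{t-1}/M$. For such a cut, $\gamma_{t-1}=1/M$, and $\gamma_s=1$ for some $s$ in the preceding block. This implies
$$\max_{s<t}\ \prod_{j=s+1}^{t-1}\frac{a_j}{b_{j-1}}\ge M .$$
The displayed event is independent of $b_{t-1}$. If $\rho>1$, the $\kappa$-th powers of these products form a mean-one martingale as $s$ decreases. By Doob's maximal inequality, the event then has probability at most $M^{-\kappa}$. Consequently $\mathrm ED\le T/M$ always, and $\mathrm ED\le\Lambda/M$ if $\rho>1$.

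Let $G$ count the $t\ge2$ with $\gamma_t=1$ and $a_t^2\ge1+b_{t-1}^2$. Each such round contributes at least $1$ to $\Sigma$, so $\Sigma\ge G$. Also $G\le H$. At least $H$ rounds $t\ge2$ have $\gamma_t=1$, and $\gamma_t$ is independent of $(a_t,b_{t-1})$. Hence $\mathrm EG\gtrsim\mathrm EH$. By Lemma 5.1 and the Paley–Zygmund inequality, $\Sigma\gtrsim\Lambda$ with probability bounded away from zero.

For both choices of $M$ below, $\Lambda$ grows at least like a positive power of $T$, while $\max_ty_t\le\log^2T$ with probability tending to one. The hypothesis of Lemma 4.2 therefore holds on the intersection of these two events. Since $\mathcal R(T)\ge0$ always,
$$\mathrm E\,\mathcal R(T)\ge\varepsilon_2\sqrt\Lambda-2\,\mathrm ED,$$
where $\varepsilon_2>0$ does not depend on $M$.

For $\rho\le1$, take $M=T$, so that $\mathrm ED\le1$. For $\rho>1$, take $M=CT^{1/(2+\kappa)}$. Then $\mathrm ED\le C^{-1-\kappa/2}\sqrt\Lambda$, which is at most $\varepsilon_2\sqrt\Lambda/4$ for a large constant $C$. In each case $\sqrt\Lambda$ has the claimed order. $\square$

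### C.2 Proof of Theorem 2.6

**Case $\bar a<\bar b$.** We tilt Hedge away from the previous cost, as in the linear corrections of [12, 14]. Let $\eta:=(\bar b-\bar a)/16$ and $p_i^t\propto e^{-\eta L_i^{t-1}}$, and play $x^t\in\Delta_n$ given by
$$x_i^t:=p_i^t\Big(1-\tfrac12\big(c_i^{t-1}-(c^{t-1})^\top p^t\big)\Big).$$
Put $V_t:=\operatorname{Var}_{p^t}(c^{t-1})$ and $V_t':=\operatorname{Var}_{p^t}(c^t)$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
$$\log\sum_ip_i^te^{-\eta\ell_i^t}\le-\eta(\ell^t)^\top p^t+2\eta^2(V_t+V_t').$$
Summing over $t$, the sequence $p^t$ has regret at most $\log n/\eta+2\eta\sum_t(V_t+V_t')$.

The time $b_{t-1}$ is independent of $(p^t,c^{t-1})$, and $a_t$ is independent of $(p^t,c^{t-1},c^t)$. Therefore
$$\begin{aligned}\mathrm E\,(\ell^t)^\top(x^t-p^t)&=-\tfrac12\,\mathrm E\big[\bar b\,V_t+\bar a\operatorname{Cov}_{p^t}(c^{t-1},c^t)\big]\\&\le\mathrm E\Big[-\tfrac{\bar b}2V_t+\tfrac{\bar a}4(V_t+V_t')\Big].\end{aligned}$$
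Since $p^{t+1}\ge e^{-4\eta}p^t$ coordinatewise, we have $V_t'\le e^{4\eta}V_{t+1}\le(1+8\eta)V_{t+1}$. After this substitution, the total coefficient of each $V_t$ is at most
$$-\tfrac{\bar b}2+(2+8\eta)\Big(2\eta+\tfrac{\bar a}4\Big)\le7\eta-\tfrac{\bar b-\bar a}2\le0 .$$
The remaining term $(2\eta+\bar a/4)V_T'$ is at most $1$.

**Case $\bar a\ge\bar b$.** Hedge gives $\mathcal O(\sqrt T)$. For the lower bound, play $c^t=s_t(1,-1,0,\dots,0)$. Here $s_0=0$, and the sign $s_t\in\{\pm1\}$ has conditional mean $-(\bar b/\bar a)s_{t-1}$, independently of the schedule.

Given the history at the moment $x^t$ is chosen, $\xi_t:=a_ts_t+b_{t-1}s_{t-1}$ has mean zero. For $t\ge2$, its conditional variance is
$$\operatorname{Var}a+\operatorname{Var}b+\bar a^2-\bar b^2>0 .$$
The learner's expected cost is zero, so her expected regret is $\mathrm E|X|$, where $X:=\sum_t\xi_t$. For an independent copy $X'$, Lemma 4.1 gives $\mathrm E|X|\ge\mathrm E\max\{X,X'\}\gtrsim\sqrt T$ for large $T$. $\square$
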